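# Measurable Stationary Solutions of Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

Summary: Stochastic programs with infinitely many stages are considered, in which the data are stationary and ergodic, the decisions are finite-dimensional, and consecutive decisions are linked by a jointly convex constraint. It is proved that if there is a randomized nonanticipative stationary solution, then there is a stationary solution which is a measurable function of the past data alone. No boundedness, integrability or closedness is assumed. It follows that randomization does not lower the optimal expected value of a nonnegative convex cost. For closed constraints, a stationary solution exists exactly when some nonanticipative feasible plan is bounded in probability. The main theorem fails for decisions in a Hilbert space, and also for two-dimensional time.

Kall and Oettli [1] showed that convexity can take the place of semicontinuity in proving the measurability of a modified optimal value. Their discussion of solutions is confined to a compact set. In a stationary program with infinitely many stages, measurability of a solution means that the decision is, in every period, one and the same function of the data observed so far. Selection theorems do not provide such a function. Compactness arguments provide a stationary solution only on an enlarged probability space [2], and in general the additional randomness cannot be removed [3], [4].

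For convex programs it is customarily removed by taking a conditional expectation, and the theory has accordingly been developed under boundedness or integrability assumptions [5], [6], [7]. These exclude quite simple models. The storage constraints $x_t\ge x_{t-1}+\xi_t$, $x_t\ge0$, with independent, identically distributed $\xi_t$ of negative mean, have stationary solutions, but no integrable one if $\xi_t^+$ has infinite variance [8]. Without such assumptions, the results known to us concern special structures: monotone recursions [9], additive cocycles [10], and affine recursions with independent coefficients [11].

We show that convexity and finite dimension suffice (Theorem 1). From the randomized solution we extract finitely many rules for making excursions. Each excursion depends on the data alone and ends in the convex hull of the starting points of later ones. Only finitely many are under way at any time, so they can be averaged without any moment condition. The use of excursions is modelled on the regeneration method for Markov chains [12].

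**1.** Let $\Xi$ be a standard Borel space, and let $\Omega=\Xi^{\mathbb Z}$, with coordinates $\xi_t$ and shift $\theta$, so that $\xi_t\circ\theta=\xi_{t+1}$. Let $P$ be a $\theta$-invariant, *ergodic* probability measure, and let $\mathcal F_t$ be generated by the $\xi_s$, $s\le t$. For any object depending on $\omega$, the subscript $t$ denotes its value at $\theta^t\omega$. Null sets are disregarded.

Let $R(\omega)$ be a *convex* subset of $\mathbb R^d\times\mathbb R^d$, and suppose that $\{(\omega,x,y)\mid (x,y)\in R(\omega)\}$ is measurable for the product of $\mathcal F_0$ with the Borel sets. The constraints of the program are

$$(x_{t-1},x_t)\in R_t .\tag{1}$$

Controls and finitely many lagged decisions may be included among the components of $x_t$. The case in which all data are known in advance is also covered, since $\xi_0$ may determine the whole sequence.

A *pure stationary solution* is an $\mathcal F_0$-measurable function $x:\Omega\to\mathbb R^d$ such that $x_t=x\circ\theta^t$ satisfies (1).

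A *randomized stationary solution* is an $\mathcal F_0$-measurable random probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$, with second marginal $\nu$, such that

$$\gamma(R)=1,\qquad\text{the first marginal of }\gamma_t\text{ is }\nu_{t-1}.\tag{2}$$

To explain this definition, let a process $X$ on an enlarged space be jointly stationary with $\xi$ and satisfy (1). Suppose that it is nonanticipative, in the sense that $(X_s)_{s\le0}$ is conditionally independent of $\xi$ given $\mathcal F_0$. Then the conditional law of $(X_{-1},X_0)$ given $\xi$ is a randomized stationary solution.

Conversely, given $\gamma$, write $\gamma(dx,dy)=\nu_{-1}(dx)Q(x,dy)$ with a kernel $Q$ which is jointly measurable in $(\omega,x)$ with respect to $\mathcal F_0$. For fixed $\omega$ let $\mu_\omega$ be the law of the Markov chain $(X_t)_{t\in\mathbb Z}$ with marginals $\nu_t$ and transitions $Q_t$. We call this *the chain*. Almost all of its paths satisfy (1), and the law of $(X_s)_{s\le t}$ under $\mu_\omega$ is $\mathcal F_t$-measurable. The measure $\hat P=P(d\omega)\mu_\omega(dX)$ is invariant under the simultaneous shift $T$ of $\omega$ and $X$. The same is true for finitely or countably many copies of the chain which are independent given $\omega$.

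**2.** In this section we bring a randomized solution into a convenient form. For the elementary properties of relative interiors we refer to [13, §6].

For a probability measure $\rho$ on a Euclidean space, let $\operatorname{core}\rho$ be the relative interior of the convex hull of its support. A linear map carries $\operatorname{core}\rho$ onto the core of the image measure. Hence, if we put

$$C=\operatorname{core}\nu,\qquad G=\operatorname{core}\gamma,$$

the two projections of $G_t$ are $C_{t-1}$ and $C_t$.

For subsets of $C$ or $G$, the words "open", "interior" and "Lebesgue measure" refer to the affine hull of $C$ or $G$. On a single point, Lebesgue measure is the unit mass. We shall use Steinitz's theorem [14]: an interior point of the convex hull of a subset of $\mathbb R^n$, $n\ge1$, is interior to the convex hull of at most $2n$ of its points.

Let $U$ and $L$ be the linear spaces parallel to $\operatorname{aff}C$ and $\operatorname{aff}G$. An *$L$-path on $[s,t]$* is a sequence $z_s,\dots,z_t$ with $(z_{r-1},z_r)\in L_r$ for $s<r\le t$. Paths for $G$, $\operatorname{cl}G$ and $\operatorname{aff}G$ are defined in the same way.

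Let $N_t\subset U_t$ consist of the end points of all $L$-paths on intervals $[s,t]$, $s<t$, which start with $z_s=0$. Such paths can be prolonged backwards by zeros. Therefore $N_t$ is an increasing union of subspaces, and a single $s$ serves for all its elements. We call $\gamma$ *controllable* if $N=U$.

All these objects are $\mathcal F_0$-measurable. Indeed, the affine hull of the support of $\rho$ is determined by the range of the matrix $\int(1,z)(1,z)^{\mathsf T}(1+|z|^2)^{-1}\rho(dz)$, and $N$ is then obtained by countably many operations of linear algebra.

<u>Lemma 1:</u> *If there is a randomized stationary solution, then there is a controllable one.*

Proof: We split off the autonomous part, as in linear systems theory [15]. Let $q$ be the orthogonal projection of $\mathbb R^d$ with kernel $N$, and put $V=q(\operatorname{aff}C)$ and $a=\dim V=\dim U-\dim N$.

If $(z,z')\in L_t$ and $z\in N_{t-1}$, then $z'\in N_t$. Hence there is a surjective affine map $\varphi_t:V_{t-1}\to V_t$ with

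$$q_ty=\varphi_t(q_{t-1}x)\qquad\text{for all }(x,y)\in\operatorname{aff}G_t.\tag{3}$$

Thus $a_t\le a_{t-1}$. Since both have the same distribution they are equal, and by ergodicity $a$ is constant. Consequently $\varphi_t$ is bijective. If $\rho$ denotes the image of $\nu$ under $q$, then $\varphi_t$ carries $\rho_{t-1}$ into $\rho_t$.

If $a=0$, we have finished. Let $a\ge1$. For $z\in V$ let $\Delta(z)$ be the probability that $z$ is interior, relative to $V$, to the convex hull of $a+1$ independent points with law $\rho$. This is essentially the simplicial depth of [16]. The function $\Delta$ is lower semicontinuous and tends to zero at infinity. It does not vanish identically, since the support of $\rho$ spans $V$. Hence $\{\Delta>\frac12\sup\Delta\}$ is a nonvoid, bounded, open subset of $\operatorname{core}\rho$. Its centre of gravity $c$ is $\mathcal F_0$-measurable and lies in $\operatorname{core}\rho$. Since the construction commutes with affine bijections,

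$$\varphi_t(c_{t-1})=c_t.\tag{4}$$

Now draw $(x^i,y^i)$, $i=1,\dots,2a$, independently from $\gamma$. By Steinitz's theorem the event

$$c\in\operatorname{conv}\{qy^1,\dots,qy^{2a}\}$$

has positive probability. On this event let $\lambda$ be the probability vector of least Euclidean norm with $\sum\lambda_i\,qy^i=c$. Let $\gamma'$ be the conditional law of $\sum\lambda_i(x^i,y^i)$ given the event, and let $\nu'$ be its second marginal.

Since $R$ is convex, $\gamma'(R)=1$. By (3) and (4) we obtain the same event and the same $\lambda$ if we use $x^i,q_{-1},c_{-1}$ in place of $y^i,q,c$. So the first marginal of $\gamma'$ is $\nu'_{-1}$, and $\gamma'$ is a randomized stationary solution.

The measure $\nu'$ is carried by $\{y\in\operatorname{aff}C\mid qy=c\}$. Thus $\dim C$ has been lowered by at least $a$ for almost every $\omega$. After at most $d$ such steps we arrive at $a=0$. q.e.d.

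<u>Lemma 2:</u> *If there is a randomized stationary solution, then there is a controllable one with the following two properties.*

*(i) Every $\gamma$-null subset of $G$ is Lebesgue null.*

*(ii) There is an $\mathcal F_0$-measurable random measure $\sigma\le\nu$, absolutely continuous with respect to Lebesgue measure on $C$, such that $P\{\sigma(C)>\frac34\}>0$.*

Proof: Let $\gamma$ be controllable, and let $m\ge4d$. Draw $(x^i,y^i)$, $i=1,\dots,m$, independently from $\gamma$, and independently of these draw $\lambda$ uniformly from the unit simplex. The law $\gamma'$ of $\sum\lambda_i(x^i,y^i)$ again satisfies (2). Its support contains that of $\gamma$ and lies in $\operatorname{cl}G$. Hence $G$ and $C$ are unchanged, and $\gamma'$ is controllable.

For fixed points $(x^i,y^i)$, the law of the combination is equivalent to Lebesgue measure, of the appropriate dimension, on their convex hull. By Steinitz's theorem every point of $G$ has a neighbourhood which lies in this hull with positive probability. This proves (i) for $\gamma'$.

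Let $\sigma(B)$ be the probability that the $y^i$ affinely span $\operatorname{aff}C$ and $\sum\lambda_iy^i\in B$. This measure is absolutely continuous and carried by $C$. Its mass tends to $1$ as $m\to\infty$, so (ii) holds for large $m$. q.e.d.

For the rest of this section, and in the proof of Lemma 4, $\gamma$ is as in Lemma 2. For $O\subset C_0$ and $t\le0$, let $h_t(x)$ be the probability that the chain, started at $x$ at time $t$, is in $O$ at time $0$. Thus

$$h_0=1_O,\qquad h_{t-1}(x)=\int h_t(y)\,Q_t(x,dy).$$

<u>Lemma 3:</u> *For almost every $\omega$, and every nonvoid open convex set $O\subset C_0$, there is a $t<0$ such that $\nu_t\{h_t>0\}>\frac34$.*

Proof: Put $O_0=O$ and

$$O_{t-1}=\{x\mid(x,y)\in G_t\text{ for some }y\in O_t\}.$$

Each $O_t$ is a nonvoid open convex subset of $C_t$.

We show first that $h_t>0$ Lebesgue almost everywhere on $O_t$. This is true for $t=0$. Suppose it is true for $t$, and let $B=\{x\in O_{t-1}\mid h_{t-1}(x)=0\}$. Then $\gamma_t(B\times\{h_t>0\})=0$. By (i) and the induction hypothesis, $G_t\cap(B\times O_t)$ is Lebesgue null in $G_t$. Its section over each $x\in B$ is nonvoid and open in the corresponding section of $\operatorname{aff}G_t$. By Fubini's theorem $B$ is Lebesgue null, as required.

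Since the boundary of $O_t$ is Lebesgue null, it now suffices to find $t<0$ with

$$\sigma_t(\operatorname{cl}O_t)>\tfrac34.\tag{5}$$

We note that

$$(x,y)\in\operatorname{cl}G_t,\quad y\in\operatorname{cl}O_t\quad\Longrightarrow\quad x\in\operatorname{cl}O_{t-1}.\tag{6}$$

This follows by moving into the relative interior, as in [1, Corollary 2]. Choose $(x',y')\in G_t$ with $y'\in O_t$. For $0<\varepsilon\le1$ the point $(1-\varepsilon)(x,y)+\varepsilon(x',y')$ lies in $G_t$ and has its second component in $O_t$. Letting $\varepsilon\to0$ gives (6).

Let $X^1,X^2,\dots$ be copies of the chain, independent given $\omega$. For $k\in\mathbb N$ and a strictly positive probability vector $w\in\mathbb Q^k$ put

$$Y_t=\sum_{i\le k}w_iX_t^i,\qquad X_t^i(r)=(1-r)Y_t+rX_t^i\quad(0\le r\le1).$$

Each $X^i(r)$ is a $\operatorname{cl}G$-path. For $n\in\mathbb N$ and rational $\delta,\bar r\in(0,1)$, consider the following events at time $t$:

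(α) for each $i\le k$ there is a $G$-path on $[t-n,t]$ from $X^i_{t-n}(\delta)$ to $Y_t$;

(β) $\sigma_t\big(\operatorname{conv}\{X^1_t(\bar r),\dots,X^k_t(\bar r)\}\big)>\frac34$.

These events are analytic, hence measurable for the completed measure, and there are countably many choices of the parameters. By Poincaré's recurrence theorem, almost surely each of them which occurs at some time occurs at infinitely many negative times. Also almost surely, for every $t$ the pairs $(X^i_{t-1},X^i_t)$, $i\in\mathbb N$, form a dense subset of the support of $\gamma_t$.

Fix an $\omega$ for which these two statements have conditional probability one, and for which $\sigma_{t^*}(C_{t^*})>\frac34$ at some time $t^*$. By (ii) and ergodicity almost every $\omega$ qualifies, regardless of $O$. By (i) we have $\nu_0(O)>0$. So we may fix a realization of the copies for which both statements hold and $X^1_0\in O$.

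We now choose the parameters. By controllability there is an $n$ such that every element of $U_0$ is the end point of an $L$-path on $[-n,0]$ starting at zero. Take $k$ so large that the first $k$ pairs affinely span $\operatorname{aff}G_t$ for $-n<t\le0$, and that

$$\sigma_{t^*}\big(\operatorname{conv}\{X^1_{t^*},\dots,X^k_{t^*}\}\big)>\tfrac34 .$$

The latter is possible because these hulls increase to a set containing $C_{t^*}$. Take $w$ so close to $(1,0,\dots,0)$ that $Y_0\in O$. For $\bar r$ close to $1$, the event (β) occurs at time $t^*$.

Since all weights are positive, $Y$ is a $G$-path on $[-n,0]$. The $G$-paths form an open subset of the affine space of all $\operatorname{aff}G$-paths on this interval. Consider the affine map which assigns to an $\operatorname{aff}G$-path its two end points. It is onto $\operatorname{aff}C_{-n}\times\operatorname{aff}C_0$, because the initial point can be prescribed, and the final point can then be corrected by an $L$-path starting at zero. This map is therefore open, and for small $\delta$ the event (α) occurs at time $0$.

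Say that $r\in[0,1]$ is *reached at time* $t\le0$ if $X^i_t(r)\in\operatorname{cl}O_t$ for all $i\le k$. The number $0$ is reached at time $0$. By (6), a number reached at time $t$ is reached at all earlier times, and by convexity so are all smaller numbers.

Suppose that $r$ is reached at a time $t$ at which (α) occurs. Combine $X^i$, with weight $r$, and the $i$-th path given by (α), with weight $1-r$. The result is a $\operatorname{cl}G$-path from $X^i_{t-n}(r+(1-r)\delta)$ to $X^i_t(r)$. By (6), the number $r+(1-r)\delta$ is reached at time $t-n$.

Since (α) occurs at infinitely many negative times, every $r<1$ is reached at all sufficiently early times. In particular $\bar r$ is reached at a negative time at which (β) occurs. This gives (5). q.e.d.

**3.** We can now dispense with the randomization. The essential point of the next lemma is that the durations are integrable, although the excursions are required to end at a visit to the same set $A$ on which they start.

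<u>Lemma 4:</u> *Suppose that there is a randomized stationary solution. Then there are a set $A\in\mathcal F_0$ with $P(A)>0$, a number $k$, and for $i=1,\dots,k$ functions $z^i(n,\cdot):A\to\mathbb R^d$, $n\ge0$, and $\tau^i:A\to\{1,2,\dots\}$, with the following properties.*

*(a) The function $z^i(n,\cdot)$ and the event $\{\tau^i=n\}$ are $\mathcal F_n$-measurable, and $\int_A\tau^i\,dP<\infty$.*

*(b) $(z^i(n-1,\omega),z^i(n,\omega))\in R(\theta^n\omega)$ for all $n\ge1$.*

*(c) For $n=\tau^i(\omega)$ we have $\theta^n\omega\in A$ and*

$$z^i(n,\omega)\in\operatorname{conv}\{z^1(0,\theta^n\omega),\dots,z^k(0,\theta^n\omega)\}.$$

Proof: Given finitely many points of $\mathbb Q^d$ and a rational $\varepsilon>0$, let $v^1,\dots,v^k$ be the orthogonal projections of these points onto $\operatorname{aff}C$. Let $O^i$ be the open $\varepsilon$-ball about $v^i$ in $\operatorname{aff}C$. Let $S$ consist of those points of $\operatorname{aff}C$ whose closed $\varepsilon$-ball in $\operatorname{aff}C$ lies in $\operatorname{conv}\{v^1,\dots,v^k\}$. Then

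$$S\subset\operatorname{conv}\{y^1,\dots,y^k\}\qquad\text{whenever }y^i\in O^i\text{ for all }i.\tag{7}$$

Indeed, for $x\in S$ and every unit vector $e\in U$,

$$\langle e,x\rangle+\varepsilon\le\max_i\langle e,v^i\rangle\le\max_i\langle e,y^i\rangle+\varepsilon .$$

If $\sigma(C)>\frac34$, then $C$ has a compact subset of $\nu$-measure greater than $\frac23$. Hence the rational data can be chosen so that

$$\nu(S)>\tfrac23,\qquad O^i\subset C\quad(i=1,\dots,k).\tag{8}$$

There are only countably many choices, so one of them gives (8) on a set $A'\in\mathcal F_0$ of positive probability. We fix it.

Let $h^i_t$ be the function $h_t$ belonging to $O^i$. By Lemma 3 there are constants $\ell\in\mathbb N$ and $p>0$ such that the set

$$A=\Big\{\omega\in A'\ \Big|\ \text{for each }i\text{ there is a }t\in[-\ell,-1]\text{ with }\nu_t\{h^i_t\ge p\}>\tfrac23\Big\}$$

has positive probability. It belongs to $\mathcal F_0$.

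For $\omega\in A$ let $s=s(\omega)$ be the $\ell$-th largest negative integer with $\theta^s\omega\in A$. Thus $s\le-\ell$. In the space of pairs $(\omega,X)$ put

$$Z=\{\omega\in A,\ X_0\in S_0\},\qquad D=\{\omega\in A,\ X_s\in S_s\}.$$

Fix $\omega\in A$ and $i$, and let $t\ge s$ be as in the definition of $A$. The events $X_s\in S_s$ and $h^i_t(X_t)\ge p$ each have $\mu_\omega$-probability greater than $\frac23$. The Markov property at time $t$ therefore gives

$$\mu_\omega\big(D\cap\{X_0\in O^i\}\big)\ge p/3.\tag{9}$$

Let $\tau$ be the first time $n\ge1$ at which the $T$-orbit is in $Z$. We claim that

$$\int_D\tau\,d\hat P\le\ell+1.\tag{10}$$

By Kac's theorem [17], $\int_Z\tau\,d\hat P\le1$; this inequality does not require $T$ to be ergodic. First return maps preserve the measure. Hence the time of the $(\ell+1)$-th return to $Z$ has integral at most $\ell+1$ over $Z$.

Let $T_A$ be the first return map of $T$ to $\{\omega\in A\}$. Then $D=T_A^\ell Z$. For $\zeta\in Z$ write $T_A^\ell\zeta=T^r\zeta$. During the times $1,\dots,r$ the orbit of $\zeta$ visits $Z$ at most $\ell$ times. So $\tau(T_A^\ell\zeta)$ does not exceed the time of the $(\ell+1)$-th return of $\zeta$ to $Z$. Since $T_A$ preserves the measure, (10) follows.

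For $\omega\in A$ let $\kappa^i$ be the conditional law of $X_0$, under $\mu_\omega$, given the event in (9). It is $\mathcal F_0$-measurable. Every probability kernel with values in $\mathbb R^d$ can be realized by a jointly measurable function of its argument and a uniform variable on $[0,1]$ [18, Lemma 3.22]. Let $g^i(\omega,\cdot)$ realize $\kappa^i$, and let $g(\omega,x,\cdot)$ realize $Q$, both $\mathcal F_0$-measurably. For $u=(u_0,u_1,\dots)$ with entries in $[0,1]$ define

$$z^i(0,\omega,u)=g^i(\omega,u_0),\qquad z^i(n,\omega,u)=g\big(\theta^n\omega,\,z^i(n-1,\omega,u),\,u_n\big).$$

Let $\tau^i(\omega,u)$ be the least $n\ge1$ with $\theta^n\omega\in A$ and $z^i(n,\omega,u)\in S_n$.

For fixed $\omega$, the event in (9) depends only on the $X_t$ with $t\le0$. Hence, if the $u_n$ are independent and uniform, the sequence $z^i(\cdot,\omega,u)$ has the conditional law of $(X_n)_{n\ge0}$ given that event. In particular it almost surely starts in $O^i$ and satisfies (b). By (9) and (10),

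$$\int\!\!\int_A\tau^i(\omega,u)\,dP\,du\le\frac{3(\ell+1)}p .$$

By Fubini's theorem there is one fixed sequence $u$ such that, for every $i$, the function $\tau^i(\cdot,u)$ is integrable over $A$, and for almost all $\omega\in A$ the path $z^i(\cdot,\omega,u)$ starts in $O^i$ and satisfies (b). With this $u$ the measurability required in (a) holds by construction, and (c) follows from (7). q.e.d.

<u>Theorem 1:</u> *Under the assumptions of Section 1, if there is a randomized stationary solution, then there is a pure stationary solution.*

Proof: We start the $k$ excursions of Lemma 4 at every visit to $A$. Those under way at time $0$ are indexed by

$$J(\omega)=\{(n,i)\mid n\ge0,\ \theta^{-n}\omega\in A,\ \tau^i(\theta^{-n}\omega)>n\},$$

and the position of $j=(n,i)$ is $\pi(j)=z^i(n,\theta^{-n}\omega)$. By (a), $J$ and $\pi$ are $\mathcal F_0$-measurable, and

$$E|J|=\sum_i\sum_{n\ge0}P(A\cap\{\tau^i>n\})=\sum_i\int_A\tau^i\,dP<\infty .$$

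So $J$ is finite. It is also nonvoid: by ergodicity there is a last visit to $A$ up to time $0$, and by (c) the excursions started then have not yet ended.

For $j=(n,i)\in J_{-1}$ let $y(j)=z^i(n+1,\theta^{-n-1}\omega)$ be the next point of that excursion. By (b),

$$(\pi_{-1}(j),y(j))\in R_0.\tag{11}$$

If the excursion is still under way at time $0$, then $y(j)$ is one of the positions $\pi_0(j')$. If it ends at time $0$, then by (c) $y(j)$ is a convex combination of them. Taking weights of least norm, we obtain an $\mathcal F_0$-measurable stochastic matrix $\Pi$ on $J_{-1}\times J_0$ with

$$y(j)=\sum_{j'\in J_0}\Pi(j,j')\,\pi_0(j').\tag{12}$$

Let $\mathcal W$ be the set of all $\mathcal F_0$-measurable probability vectors $w(\omega)$ carried by $J(\omega)$. It is a nonvoid, bounded, convex subset of the Hilbert space $L^2(\Omega,\mathcal F_0,P;\ell^2)$, and on it norm convergence coincides with convergence in probability. Because $J$ is finite, $\mathcal W$ is closed and the affine map

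$$\Lambda:\mathcal W\to\mathcal W,\qquad\Lambda w=w_{-1}\Pi,$$

is continuous.

The sets $\{w\in\mathcal W\mid\|\Lambda w-w\|\le2/n\}$ are closed and convex, hence weakly compact. The $n$-th of them contains $\frac1n(w+\Lambda w+\dots+\Lambda^{n-1}w)$ for any $w\in\mathcal W$. Being decreasing, they have a common point $w$, and this satisfies $w_0=w_{-1}\Pi$.

Put $x=\sum_{j\in J}w(j)\pi(j)$. This function is $\mathcal F_0$-measurable, and by (12)

$$(x_{-1},x_0)=\sum_{j\in J_{-1}}w_{-1}(j)\,\big(\pi_{-1}(j),y(j)\big).$$

By (11) the right-hand side is a finite convex combination of points of $R_0$, and so lies in $R_0$. q.e.d.

**4.** We turn to optimal values. A *cost* is a function $F:\Omega\times\mathbb R^d\times\mathbb R^d\to[0,+\infty]$ which is convex in $(x,y)$ and measurable for the product of $\mathcal F_0$ with the Borel sets. No semicontinuity or growth is required.

<u>Theorem 2:</u> *Let $F=(F^1,\dots,F^l)$ be a vector of costs, and let $b\in\mathbb R^l$. If some randomized stationary solution satisfies $E\int F\,d\gamma<b$ in every component, then some pure stationary solution satisfies $E\,F(x_{-1},x_0)<b$ in every component.*

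Proof: Choose $b'$ with $E\int F\,d\gamma<b'<b$. By the ergodic theorem, applied to the chain, the limit

$$M=\lim_{n\to\infty}\frac1n\sum_{-n<s\le0}F_s(X_{s-1},X_s)$$

exists, is $T$-invariant, and has mean $E\int F\,d\gamma$. Its law under $\mu_\omega$ is a $\theta$-invariant function of $\omega$, and hence does not depend on $\omega$.

Take $m$ copies of the chain, independent given $\omega$, with limits $M^1,\dots,M^m$. For large $m$ the invariant event

$$I=\{(M^1+\dots+M^m)/m<b'\}$$

has a positive conditional probability, which is the same for almost all $\omega$. Let $\bar X_t$ be the average of the $m$ copies, and let $f_t$ be the average of their cost vectors at time $t$. By convexity $F_t(\bar X_{t-1},\bar X_t)\le f_t$. Following Loynes [9], put componentwise

$$W_t=\sup_{n\ge0}\ \sum_{t-n<s\le t}(f_s-b').$$

On $I$ this is finite, and $W_t\ge W_{t-1}+f_t-b'$.

The event $I$, and the variables $\bar X_t,W_t$ for $t\le0$, depend only on the data and the copies up to time $0$. Therefore the conditional law of $((\bar X_{-1},W_{-1}),(\bar X_0,W_0))$, given $\omega$ and $I$, is $\mathcal F_0$-measurable. Since $I$ is invariant, this law is a randomized stationary solution, in dimension $d+l$, of the convex constraints

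$$(x_{t-1},x_t)\in R_t,\qquad F_t(x_{t-1},x_t)\le b'+w_t-w_{t-1}.$$

By Theorem 1 these have a pure stationary solution $(x,w)$. Summation gives

$$\frac1n\sum_{t=1}^nF_t(x_{t-1},x_t)\le b'+\frac{w_n-w_0}n .$$

The last term tends to zero in probability, because $w$ is stationary. Since $F\ge0$, the left-hand side tends almost surely to $E\,F(x_{-1},x_0)$. This expectation is therefore at most $b'$. q.e.d.

For a single cost $F$, let $\Phi$ be the infimum of $E\,F(x_{-1},x_0)$ over the pure stationary solutions, and let $\Psi$ be the infimum of $E\int F\,d\gamma$ over the randomized ones. The infimum of the empty set is $+\infty$.

<u>Corollary 1:</u> *For every cost, $\Phi=\Psi$. If instead the essential supremum of the cost is minimized, the two optimal values again coincide, and there is a pure optimal solution whenever there is a randomized one.*

Proof: A pure solution defines a randomized one, so $\Psi\le\Phi$. Theorem 2 gives the converse. For the second assertion apply Theorem 1 to the convex constraint $R\cap\{F\le b\}$, where $b\in[0,+\infty]$. q.e.d.

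For the expected cost we do not assert that $\Phi$ is attained whenever $\Psi$ is.

If the constraints are closed, Theorem 1 yields a criterion in which randomization does not appear. A *plan* is a sequence of $\mathcal F_t$-measurable random vectors $x^{(t)}$, $t\ge0$, with $(x^{(t-1)},x^{(t)})\in R_t$ for $t\ge1$. It is *bounded in probability* if $\sup_tP\{|x^{(t)}|>r\}\to0$ as $r\to\infty$.

<u>Theorem 3:</u> *Let $R(\omega)$ be closed and convex. A pure stationary solution exists if and only if some plan is bounded in probability. Moreover, for every such plan and every cost $F$ which is lower semicontinuous in $(x,y)$,*

$$\Phi\le\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\,F_t(x^{(t-1)},x^{(t)}).\tag{13}$$

Proof: A pure stationary solution is itself a plan bounded in probability.

For the converse we average over time, as in [2], and use the compactness theorem for Young measures [19]. It states that a sequence $\gamma^n$ of random probability measures on a Euclidean space, whose expectations form a tight family, has a subsequence and a limit $\gamma$ with two properties. First,

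$$E\Big[f\int\psi\,d\gamma^n\Big]\to E\Big[f\int\psi\,d\gamma\Big]\tag{14}$$

for all bounded measurable $f(\omega)$ and all bounded continuous $\psi$. Secondly,

$$E\int H\,d\gamma\le\liminf E\int H\,d\gamma^n\tag{15}$$

for every jointly measurable $H\ge0$ which is lower semicontinuous in the Euclidean variable.

Let $\gamma^n(\omega)$ give mass $1/n$ to each of the points

$$\big(x^{(t-1)}(\theta^{-t}\omega),\,x^{(t)}(\theta^{-t}\omega)\big),\qquad t=1,\dots,n.$$

These measures are $\mathcal F_0$-measurable and carried by $R(\omega)$, and their expectations are tight. Pass to a subsequence which realizes the lower limit in (13), and apply the compactness theorem on $(\Omega,\mathcal F_0,P)$. By conditioning on $\mathcal F_0$, (14) extends to all bounded measurable $f$ on $\Omega$.

The first marginal of $\gamma^n(\omega)$ and the second marginal of $\gamma^n(\theta^{-1}\omega)$ differ by at most $2/n$ in total variation. Hence (14) gives the marginal condition in (2). Taking for $H$ in (15) the indicator function of the complement of $R$, we get $\gamma(R)=1$. Thus $\gamma$ is a randomized stationary solution, and Theorem 1 provides a pure one.

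Taking $H=F$, we see that $\Psi$ does not exceed the right-hand side of (13). Corollary 1 completes the proof. q.e.d.

<u>Corollary 2:</u> *Consider a finite-dimensional linear system*

$$s_t=A_ts_{t-1}+B_tu_{t-1}+b_t,\qquad(s_t,u_t)\in K_t,$$

*whose coefficients $A,B,b$ and closed convex constraint set $K$ are $\mathcal F_0$-measurable. Suppose that, from some initial state, some nonanticipative control satisfies the constraints and keeps $(s_t,u_t)$ bounded in probability. Then the system has a stationary solution in which state and control are measurable functions of the past data.*

Proof: Apply Theorem 3 with $x=(s,u)$. q.e.d.

For $A=I$, $B=0$ and no constraints, Corollary 2 reduces to the known fact that an $\mathbb R^d$-valued additive cocycle which is bounded in probability is a coboundary [10].

**5.** We close with some examples which delimit these results.

Closedness cannot be omitted from Theorem 3. The constraint $0<x_t\le x_{t-1}/2$ admits a bounded plan, but no stationary solution of either kind.

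Convexity cannot be omitted from Theorem 1. Let the data be independent and identically distributed, and let $R=\{(1,-1),(-1,1)\}$. The uniform distribution on $R$ satisfies (2). A pure solution would be invariant under the ergodic map $\theta^2$, hence constant, which is impossible.

Theorem 1 cannot be proved by replacing the conditional expectation with some other centre of $\nu$. Suppose that, for $d=2$, a point $c(\nu)$ were assigned to every probability measure $\nu$, in such a way that $(c(\nu),c(\nu'))\in R$ whenever a closed convex set $R$ carries a measure with marginals $\nu,\nu'$. For a real random variable $Y$ on $[0,1]$, let $m(Y)$ be the first coordinate of the centre of the law of $(Y,0)$.

Taking for $R$ the graphs of linear maps, we find that $m$ is linear. Taking $\{y_1\ge0\}$ and $\{y_1=1\}$, we find that $m$ is positive and $m(1)=1$. Since $m(Y)$ depends only on the law of $Y$, it equals $2^{-n}$ on the indicator of any interval of length $2^{-n}$. Then

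$$Y=\sum_{n\ge1}2^n\,1_{(2^{-n},\,2^{-n+1}]}$$

has $m(Y)\ge n$ for every $n$, a contradiction.

Finite dimension is essential, even for affine constraints. Let $\mathcal H$ be the Hilbert space of all families $x=(x_{n,j})$, $n\ge1$, $j\in\mathbb Z/2^n\mathbb Z$, with

$$\|x\|^2=\sum_n\Big(x_{n,0}^2+8^{-n}\sum_{j\ne0}x_{n,j}^2\Big)<\infty .$$

Let $R\subset\mathcal H\times\mathcal H$ be the closed affine set given by

$$y_{n,j}=x_{n,j+1},\qquad\sum_jx_{n,j}=2^n\qquad\text{for all }n,j.$$

Choose independent, uniformly distributed $j_n\in\mathbb Z/2^n\mathbb Z$, put $x_{n,j_n}=2^n$, and let all other coordinates vanish. Almost surely $j_n=0$ for only finitely many $n$, so that $x\in\mathcal H$. The corresponding $y$ has the same law as $x$, and we have a randomized stationary solution.

If the data are independent and identically distributed, however, each coordinate $x_{n,j}$ of a pure solution is invariant under the ergodic map $\theta^{2^n}$, and hence constant. The constraints then force $x_{n,j}=1$ for all $n$ and $j$, and this family is not in $\mathcal H$.

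Finally, time must be one-dimensional. For decisions $x_v=(x^1_v,x^2_v)$ indexed by $v\in\mathbb Z^2$, consider the constraints

$$x^1_v-x^1_{v-(1,0)}+x^2_v-x^2_{v-(0,1)}=1 .$$

They describe a flow on the square lattice with a unit source at every vertex. If the data are constant, a pure stationary solution is a constant vector, and there is none. On the other hand, the uniform spanning tree of $\mathbb Z^2$ has a translation invariant law and almost surely only one end [20]. Send one unit from each vertex along its unique infinite path in the tree. Every edge then carries a finite amount, and we obtain a randomized stationary solution.
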